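# Sharp Thresholds in the Error Analysis of Generalized Langevin Equations with Approximated Memory Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the time-uniform error bound of Lang and Lu for second-order generalized Langevin equations can be extended. The answer depends on the strength $\theta$ of the kernel in their Schur-type norm and on the exponent $\beta$ of the weight $(1+t)^{-\beta}$. Their trajectory bound holds with a dimension-free constant below an explicit strength $\theta_*$, and no such constant exists above it. For $\beta>2$ and strength below the friction, the law of the solution remains continuous in the kernel, uniformly in time. Our main result is that even this continuity fails when $\theta>\theta_*$ and $\beta<2$. We construct a finite-dimensional equation with a smooth strongly convex potential, isotropic noise and bounded second moments that remembers the sign of its initial condition forever. The truncations of its kernel converge in norm, yet each has a long-time Wasserstein error of at least one. At small friction, the kernel can be arbitrarily weak.

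## 1 Introduction

We study the generalized Langevin equation (GLE) with white noise for the state $\zeta_t=(X_t,V_t)\in\mathbb R^{2d}$,
$$
dX_t=V_t\,dt,\qquad dV_t=\Big(-\gamma V_t-\nabla U(X_t)-\int_0^tK(t,s)V_s\,ds\Big)dt+\sigma\,dB_t. \tag{1.1}
$$
The matrix-valued kernel $K$ is measurable and locally bounded, and need not be translation invariant. We fix $\gamma>0$ and $0<m<L$. The potential belongs to the class $\mathcal P_d$ of $C^2$ functions on $\mathbb R^d$ with $U(0)=0$, $\nabla U(0)=0$ and $mI\le\nabla^2U\le LI$.

A *weight* is a positive, continuous, integrable function $h$ on $[0,\infty)$. The main example is $h_\beta(t)=(1+t)^{-\beta}$ with $\beta>1$. The Schur-type norm of Lang and Lu [13], and the associated *strength* of a kernel, are
$$
\|K\|_h=\sup_{t\ge0}\Big(\int_0^t\frac{\|K(t,s)\|^2}{h(t-s)}\,ds\Big)^{1/2},\qquad \vartheta_h(K)=\|K\|_h\,\|h\|_{L^1}^{1/2}.
$$
With $h_\circ=h/\|h\|_{L^1}$, the Cauchy–Schwarz inequality gives
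$$
\Big|\int_0^tK(t,s)V_s\,ds\Big|^2\le\vartheta_h(K)^2\,(h_\circ*|V|^2)(t). \tag{1.2}
$$

Let $\tilde\zeta$ solve (1.1) with an approximate kernel $\tilde K$, the same noise and the same initial state. For subexponential $h$, [13, Theorem 4.2] bounds $\mathbb E|\zeta_t-\tilde\zeta_t|^2$ by a multiple of $\|K-\tilde K\|_h^2$, uniformly in time. For $U\in\mathcal P_d$ and kernels of strength at most $\theta$, its hypotheses are met when
$$
L-m\le\tfrac34\gamma^2,\qquad \theta<\min\Big(\frac{\gamma}{16},\frac{m}{4\gamma}\Big). \tag{1.3}
$$
The memoryless dynamics converges to equilibrium at every friction [6]. Lang and Lu therefore suggest that the restriction on $\gamma$ may come from their coupling method, and they leave the underdamped regime open. We show that, for their class of kernels, there is a real obstruction, and we locate it.

### 1.1 Main contributions

Set
$$
\kappa=\frac{L+m}2,\qquad r=\frac{L-m}2,\qquad p(\lambda)=\lambda^2+\gamma\lambda+\kappa,\qquad
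\theta_*=\inf_{\omega>0}\frac{|p(i\omega)|-r}{\omega}.
$$

**Theorem 1.1 (Informal main result).** *Consider kernels of strength at most $\theta\in(0,\gamma)$ for the weight $h_\beta$.*

1. *If $\theta<\theta_*$, the trajectory error is linear in the kernel error, with a constant independent of time, dimension and potential. If $\theta>\theta_*$, no such constant exists.*
2. *If $\beta>2$ and $\sigma$ is invertible, the law of $\zeta_t$ is continuous in the kernel, uniformly in time.*
3. *If $\theta>\theta_*$ and $\beta<2$, there is a single finite-dimensional GLE with $\sigma=I$ for which this continuity fails. The truncations of its kernel converge in $\|\cdot\|_{h_\beta}$, but each has a long-time $\mathcal W_1$ error of at least one.*

The precise statements are Theorem 3.1, Corollary 4.4, Theorem 3.3 and Theorem 5.1. Part 3 is the main contribution. It concerns laws, so no choice of coupling can avoid it. Parts 1 and 2 show that both of its hypotheses are sharp, apart from the borderlines $\theta=\theta_*$ and $\beta=2$.

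**Remark 1.2.** Taking $\omega=\sqrt\kappa$ shows that $\theta_*\le\gamma-r/\sqrt\kappa<\gamma$, so part 3 applies at every friction. Since $\min_\omega|p(i\omega)|^2=\kappa^2-(\kappa-\gamma^2/2)_+^2$, we have
$$
\theta_*>0\iff\gamma>\sqrt L-\sqrt m .
$$
For $\gamma\le\sqrt L-\sqrt m$, part 3 therefore holds for every $\theta\in(0,\gamma)$, with a potential and a dimension that depend on $\theta$. As $\gamma\to\infty$, the substitution $\omega=x/\gamma$ gives $\theta_*\sim 2\gamma\sqrt{mL}/(m+L)$. Thus the admissible strength grows like $\gamma$, whereas the bound in (1.3) decays like $1/\gamma$.

The exponent $2$ has a simple explanation. Over a time $T$, white noise hides any force smaller than $T^{-1/2}$. At lag $T$, a kernel of finite norm can exert a force of order $(Th_\beta(T))^{1/2}=T^{(1-\beta)/2}$, which is detectable when $\beta<2$. The difficulty is that the equation must do the detecting itself, with a fixed potential and a memory that is linear in the past. We first build one amplifier, using $\theta>\theta_*$. We then assemble amplifiers of unbounded sensitivity recursively from copies of it, at a summable cost in the Schur-type norm.

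### 1.2 Related works

**Error analysis.** The closest work is [13], whose model, norm and use of subexponential resolvent bounds we adopt. The quadratic Lyapunov function in Theorem 3.1 comes from the frequency-domain method of robust control [14]. That time-varying perturbations can make such criteria necessary is also a known principle there [17].

**Langevin equations.** Without memory, Monmarché [15, Proposition 4] showed that $\gamma>\sqrt L-\sqrt m$ is the sharp condition for synchronous contraction in a Euclidean norm. The failure of that contraction does not prevent convergence in law [6, 16]. Bou-Rabee [4] recently obtained exponentially long metastability for discretized Langevin dynamics in strongly convex potentials. In our example the memory of the initial condition is permanent. GLEs whose noise satisfies the fluctuation–dissipation relation form a different class; see [10] for uniqueness results.

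**Chains with infinite memory.** For positive transition rules on a finite alphabet, square-summable variations imply uniqueness of the stationary law [11, 12]. Theorem 3.3 adapts the block coupling of [12], together with the use of Girsanov's theorem for equations with memory [2]. Bramson and Kalikow [5] found the first example of non-uniqueness, and Berger, Hoffman and Sidoravicius [3] showed that the exponent $2$ is sharp. Examples without shift invariance appear in [7].

We borrow from [3, 5] the idea of passing one bit through growing time scales, and from von Neumann [18] the idea of averaging many unreliable components. The rules in [3, 5] take majorities over arbitrarily long blocks, an operation that (1.1) does not provide. The urn of Hammond and Sheffield [9] has a phase transition with linear memory, but it copies the past exactly, with neither damping nor additive noise.

**Positioning.** We know of no earlier example in which integrable linear memory, strictly weaker than the friction, prevents a nondegenerate Langevin equation in a strongly convex potential from forgetting its initial condition. Our kernel is not translation invariant, and the dimension, although finite, is very large.

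**Notations.** We write $\|\cdot\|_q$ for $L^q$ norms of random variables and $\|\cdot\|_{L^q}$ for functions of time. Convolutions are taken over $[0,t]$. Total variation distance, normalized to be at most one, is $d_{TV}$, and $\mathcal W_1$ is the Wasserstein distance. We put $\langle u\rangle=1+|u|$. Adding a *force* $F$ to (1.1) means adding $F_t\,dt$ to $dV_t$.

**Outline.** Section 2 gives a comparison lemma and moment bounds. Section 3 treats the two stable regimes. Section 4 constructs the basic amplifier, and Section 5 constructs the counterexample.

## 2 Preliminary on Volterra inequalities and moment bounds

A weight is *subexponential* if, as $t\to\infty$, $(h*h)(t)/h(t)\to2\|h\|_{L^1}$ and $h(t-s)/h(t)\to1$ locally uniformly in $s$. Every $h_\beta$ is subexponential. For such a weight and every $\varepsilon>0$,
$$
h*h\le Ch,\qquad e^{-\varepsilon t}\le C_\varepsilon h(t),\qquad h_\circ^{*j}\le C_\varepsilon(1+\varepsilon)^jh\quad(j\ge1). \tag{2.1}
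$$
The last inequality is the Kesten-type bound of [1]; see also [13, Section 2.2].

**Lemma 2.1.** *Let $x,w,g\ge0$ be locally bounded, with $x$ locally absolutely continuous. Suppose that, for some $\varepsilon>0$ and $\rho\in[0,1)$,*
$$
x'\le-\varepsilon x-w+\rho\,h_\circ*w+g .
$$
*Then $\sup x\le(x(0)+\varepsilon^{-1}\sup g)/(1-\rho)$. If $h$ is subexponential and $g\le c_1h+c_2$, then $x\le C\big((x(0)+c_1)h+c_2\big)$, where $C=C(\varepsilon,\rho,h)$.*

*Proof.* Let $e(t)=e^{-\varepsilon t}$, $\tilde x=x+e*w$ and $\tilde g=x(0)e+e*g$. Integrating the inequality gives
$$
\tilde x\le\tilde g+\rho\,h_\circ*e*w\le\tilde g+\rho\,h_\circ*\tilde x .
$$
Iterating, $x\le\tilde x\le\tilde g+\sum_{j\ge1}\rho^jh_\circ^{*j}*\tilde g$. This proves the first claim, and the second follows from (2.1). ∎

**Lemma 2.2.** *Let $U\in\mathcal P_d$ and $\vartheta_h(K)\le\theta<\gamma$, and add a force $F$ to (1.1).*

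*(a) If $F$ is deterministic, then, with $C=C(\gamma,m,L,\theta)$,*
$$
\mathbb E|\zeta_t|^2\le C\big(\mathbb E|\zeta_0|^2+\operatorname{Tr}\sigma\sigma^\top+\sup|F|^2\big).
$$
*If $h$ is subexponential, the first term may be multiplied by $h(t)$, with $C$ also depending on $h$.*

*(b) If $U(x)=\kappa|x|^2/2$, $\sigma=I$ and $F$ is any random force, then*
$$
\|\zeta_t\|_6\le C\big(\|\zeta_0\|_6+\sqrt d+\|\sup|F|\,\|_6\big).
$$

*Proof.* For small $\varepsilon>0$, the function $\mathcal H=U(X)+|V|^2/2+\varepsilon X\cdot V$ is comparable to $|\zeta|^2$. Write $\mathcal M_t=\int_0^tK(t,s)V_s\,ds$. By Itô's formula, the drift of $\mathcal H$ is
$$
-(\gamma-\varepsilon)|V|^2-\varepsilon\gamma X\cdot V-\varepsilon X\cdot\nabla U+(V+\varepsilon X)\cdot(F-\mathcal M)+\tfrac12\operatorname{Tr}\sigma\sigma^\top .
$$
We have $X\cdot\nabla U\ge m|X|^2$ and $|V\cdot\mathcal M|\le\frac\gamma2|V|^2+\frac1{2\gamma}|\mathcal M|^2$. By Young's inequality, the drift is at most
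$$
-c\varepsilon\mathcal H-\Big(\frac\gamma2-C\varepsilon\Big)|V|^2+\Big(\frac1{2\gamma}+C\varepsilon\Big)|\mathcal M|^2+C_\varepsilon|F|^2+\tfrac12\operatorname{Tr}\sigma\sigma^\top .
$$
Take expectations and use (1.2). Since $\theta<\gamma$, Lemma 2.1 applies for small $\varepsilon$ and gives (a).

For (b), split the solution by linearity. The part driven by the noise is Gaussian, so (a) controls its sixth moment. The remaining part is bounded pathwise by $C(|\zeta_0|+\sup|F|)$, by (a) with $\sigma=0$. ∎

## 3 Error analysis in the stable regimes

### 3.1 Kernels of strength below the threshold

**Theorem 3.1.** *Let $h$ be subexponential and $0<\theta<\theta_*$. There is $C=C(\gamma,m,L,\theta,h)$ such that, for all $d$, $U\in\mathcal P_d$, $\sigma$ and kernels $K,\tilde K$ of strength at most $\theta$, the solutions driven by the same noise satisfy*
$$
\mathbb E|\zeta_t-\tilde\zeta_t|^2\le Ch(t)\,\mathbb E|\zeta_0-\tilde\zeta_0|^2+C\|K-\tilde K\|_h^2\big(h(t)\,\mathbb E|\zeta_0|^2+\operatorname{Tr}\sigma\sigma^\top\big). \tag{3.1}
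$$

*Proof.* Fix $\theta<\theta_2<\theta_1<\theta_*$. The function $|p(i\omega)|-r-\theta_1\omega$ is positive on $[0,\infty)$ and tends to infinity. Hence there is $r_1>r$ such that
$$
(r_1+\theta_1\sqrt x)^2\le|p(i\sqrt x)|^2=x^2+(\gamma^2-2\kappa)x+\kappa^2\qquad(x\ge0).
$$
The left side is concave and the right side is convex, so some affine function $\alpha_0+\alpha_1x$ lies between them. Necessarily $\alpha_0,\alpha_1>0$. By homogeneity, the lower inequality gives
$$
|F_1+F_2|^2\le\alpha_0r_1^{-2}|F_1|^2+\alpha_1\theta_1^{-2}|F_2|^2\qquad(F_1,F_2\in\mathbb R^d). \tag{3.2}
$$
The upper inequality says that $x^2+(\gamma^2-2\kappa-\alpha_1)x+\kappa^2-\alpha_0\ge0$ for $x\ge0$. There are therefore $\kappa_1,\gamma_1\ge0$ with
$$
\kappa_1^2=\kappa^2-\alpha_0,\qquad \gamma_1^2-2\kappa_1=\gamma^2-2\kappa-\alpha_1 .
$$

For any path $Z$ with absolutely continuous derivative,
$$
|\ddot Z+\gamma\dot Z+\kappa Z|^2=|\ddot Z|^2+(\gamma^2-2\kappa)|\dot Z|^2+\kappa^2|Z|^2+\frac d{dt}\big(\gamma|\dot Z|^2+2\kappa Z\cdot\dot Z+\gamma\kappa|Z|^2\big).
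$$
Subtracting the same identity for $(\gamma_1,\kappa_1)$ yields
$$
\dot{\mathcal Q}\le|\ddot Z+\gamma\dot Z+\kappa Z|^2-\alpha_0|Z|^2-\alpha_1|\dot Z|^2, \tag{3.3}
$$
where $\mathcal Q=(\gamma-\gamma_1)|\dot Z|^2+2(\kappa-\kappa_1)Z\cdot\dot Z+(\gamma\kappa-\gamma_1\kappa_1)|Z|^2$. Integrating (3.3) along the decaying solutions of $\ddot Z+\gamma\dot Z+\kappa Z=0$ shows that $\mathcal Q$ is positive definite. Its coefficients do not depend on $d$.

Now let $Z=X-\tilde X$. Then $\ddot Z+\gamma\dot Z+\kappa Z=F_1+F_2$, where
$$
F_1=\kappa Z-\nabla U(X)+\nabla U(\tilde X),\qquad F_2=-\int_0^t\tilde K\dot Z_s\,ds-\int_0^t(K-\tilde K)V_s\,ds .
$$
We have $|F_1|\le r|Z|$. By (1.2), $|F_2|^2\le\theta_2^2\,h_\circ*|\dot Z|^2+C\|K-\tilde K\|_h^2\,h*|V|^2$. Thus (3.2) and (3.3) give
$$
\dot{\mathcal Q}\le-\alpha_0\Big(1-\frac{r^2}{r_1^2}\Big)|Z|^2-\alpha_1|\dot Z|^2+\alpha_1\frac{\theta_2^2}{\theta_1^2}\,h_\circ*|\dot Z|^2+C\|K-\tilde K\|_h^2\,h*|V|^2 .
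$$
Take expectations and bound the last term by Lemma 2.2(a) and (2.1). The first term and a small part of the second provide a term $-\varepsilon\,\mathbb E\mathcal Q$. Lemma 2.1 then gives (3.1). ∎

### 3.2 Weights with a finite first moment

**Lemma 3.2.** *Let $\sigma$ be invertible and $\int_0^\infty th(t)\,dt<\infty$. Let $\zeta,\zeta'$ solve (1.1) with the same $U\in\mathcal P_d$, arbitrary initial laws, and kernels $K,K'$ that coincide for $t>t_0$. Suppose that $\|K\|_h$ and the second moments of both solutions are at most $C_0$. Then, for $t\ge t_0$,*
$$
d_{TV}(\operatorname{Law}\zeta_t,\operatorname{Law}\zeta'_t)\le\varepsilon(t-t_0),
$$
*where the function $\varepsilon$ tends to zero at infinity and depends only on $\gamma,L,\sigma,h,C_0$.*

*Proof.* The function $\Psi(t)=\int_t^\infty h$ is integrable. Given two histories up to a time $s\ge t_0$, set
$$
\mathcal D_s=|\zeta_s-\zeta'_s|^2+\int_0^s\Psi(s-s')|V_{s'}-V'_{s'}|^2\,ds' .
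$$
Let $Z=X'-X$ on $[0,s]$. Extend $Z$ to a $C^1$ function that is cubic on $[s,s+1]$ and zero afterwards. If $X$ continues the first history, then $X+Z$ continues the second, with the additional force
$$
F=\ddot Z+\gamma\dot Z+\nabla U(X+Z)-\nabla U(X)+\int_0^tK(t,s')\dot Z_{s'}\,ds' .
$$
By (1.2) and Fubini's theorem, $\int_s^\infty|F|^2\le C\mathcal D_s$ surely. Girsanov's theorem bounds the relative entropy of the two conditional path laws after time $s+1$ by $C\mathcal D_s$. By the Pinsker and Bretagnolle–Huber inequalities, their total variation distance is at most
$$
\min\big(C\mathcal D_s^{1/2},\ 1-\tfrac12e^{-C\mathcal D_s}\big). \tag{3.4}
$$

Consider consecutive windows $[s,s+w]$, $w>1$, after time $t_0$. On each window, couple the two conditional laws so that their restrictions to $[s+1,s+w]$ are maximally coupled. Call the window successful if these restrictions agree, and let $q_j$ be the probability that the $j$th window fails.

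At the end $s$ of any window, the moment bounds give
$$
\mathbb E\mathcal D_s\le C,\qquad \mathbb E[\mathcal D_s;\text{ success}]\le\eta_w:=C\int_{w-1}^\infty\Psi .
$$
Fix $D>0$ and put $c_D=\frac12e^{-CD}$. With probability at least $q_j-C/D$, window $j$ fails and ends with $\mathcal D_s\le D$. So (3.4) gives
$$
q_{j+1}\le C\eta_w^{1/2}+q_j-c_D(q_j-C/D),
$$
and therefore $q_{j+1}\le C/D+C\eta_w^{1/2}/c_D+(1-c_D)^j$. Choose $D$, then $w$, then $j$ large, and let the last window end at $t$. ∎

**Theorem 3.3.** *Let $\sigma$ be invertible, $\int_0^\infty th(t)\,dt<\infty$ and $\theta<\gamma$. Fix $U\in\mathcal P_d$ and a common initial law with finite second moment. Then, uniformly over kernels of strength at most $\theta$,*
$$
\sup_{t\ge0}\,(d_{TV}+\mathcal W_1)(\operatorname{Law}\zeta_t,\operatorname{Law}\tilde\zeta_t)\to0\qquad\text{as }\|K-\tilde K\|_h\to0 .
$$

*Proof.* Fix $t,w>0$. Consider the kernel equal to $\tilde K$ up to time $(t-w)_+$ and to $K$ afterwards. Its strength is at most $\theta$, so all three solutions have bounded second moments. Its law at time $t$ is within total variation distance $\varepsilon(w)$ of $\operatorname{Law}\zeta_t$, by Lemma 3.2. It is within $C\sqrt w\,\|K-\tilde K\|_h$ of $\operatorname{Law}\tilde\zeta_t$, by Girsanov's theorem, (1.2) and Pinsker's inequality. Choosing $w$ large proves the claim for $d_{TV}$. Bounded second moments give $\mathcal W_1\le Cd_{TV}^{1/2}$. ∎

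## 4 An amplifier with finite memory

From now on $\sigma=I$, $h=h_\beta$, and we fix
$$
\max(\theta_*,0)<\theta_0<\theta<\gamma .
$$
Constants $C,c>0$ depend only on $\gamma,m,L,\beta,\theta_0,\theta$. We write $\mathsf P_t$ for the transition kernel of (1.1) with $K=0$. Its invariant law is $\pi\propto\exp(-2\gamma U(x)-\gamma|v|^2)$.

**Definition 4.1.** A *block* $(T,K,a,b)$ consists of a duration $T$, a kernel supported in $\{0\le s\le t\le T\}$, and bounded profiles $a,b:[0,T]\to\mathbb R^d$. Given an *input* $u\in\mathbb R$, solve (1.1) with the force $ua(t)$ and initial law $\pi$. The *output* and the *response* are
$$
Y(u)=\int_0^Tb(t)\cdot V_t\,dt,\qquad f(u)=\mathbb EY(u).
$$

If $U$ is even, then $f$ is odd.

**Lemma 4.2.** *If $\|a\|_{L^2}\le J$, then $f$ is smooth, $f'(u)=\mathbb E[Y(u)\int a\cdot dB]$, and*
$$
|f'(u)|\le J\|Y(u)\|_2,\qquad |f''(u)|\le2J^2\|Y(u)\|_2,\qquad d_{TV}(\operatorname{Law}Y(u),\operatorname{Law}Y(0))\le J|u| .
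$$

*Proof.* The output is a fixed function of $\zeta_0$ and the path $B+u\int_0^\cdot a$. By the Cameron–Martin formula,
$$
f(u+v)=\mathbb E\Big[Y(u)\exp\Big(v\int a\cdot dB-\tfrac12v^2\|a\|_{L^2}^2\Big)\Big].
$$
Differentiate at $v=0$ and use Cauchy–Schwarz. The last bound follows from Pinsker's inequality. ∎

We work in $\mathbb R^{n+2}$ with coordinates $X=(y,z)\in\mathbb R^n\times\mathbb R^2$. A kernel is *split* if it is block diagonal in these coordinates. Let $\zeta_*$ be the state whose first position coordinate $y^1$ equals $\sqrt n$ and whose other coordinates vanish.

**Proposition 4.3.** *Fix $P\ge5$. For arbitrarily large integers $M$ there exist $n\ge M^{2P}$, a smooth even $U\in\mathcal P_{n+2}$ and a block $\mathcal B_0=(M^2,K_0,a_0,b_0)$ with the following properties.*

*(i) The kernel $K_0$ is split and has strength at most $\theta_0$. The profiles take values in the $z$-plane and are supported on intervals of length at most one. Moreover,*
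$$
|a_0|\le1,\qquad \|b_0\|_{L^2}\le M^{-P},\qquad f_0'(0)=1 .
$$

*(ii) Take any split kernel of strength at most $\theta$ and any random force $F$ in the $z$-plane, and put $F^*=\|\sup|F|\,\|_6$. The solution started from $\pi$ or from $\zeta_*$ satisfies, for all $t$,*
$$
\|b_0\|_{L^1}\|\dot z_t\|_6\le M+M^{-4}F^*,\qquad \mathbb E|\zeta_t|\le n(1+F^*).
$$

*(iii) For all $t$ and $\zeta$, we have $d_{TV}(\mathsf P_t(\zeta,\cdot),\pi)\le3(1+|\zeta|/n)e^{-t/M}$.*

*(iv) Start from $\zeta_*$ with no memory or force on $[0,1]$. For a constant $c_0=c_0(\gamma,\kappa)>0$, the variable $\Upsilon=-(c_0\sqrt n)^{-1}\int_0^1\dot y^1_s\,ds$ satisfies $\|\Upsilon-1\|_6\le CM^{-P}$.*

By (i), the block has a very large gain. In the construction, $|y|^2/n$ serves as a clock that rotates the Hessian in the $z$-plane at a resonant frequency.

*Proof.* Let $S$ be a large integer, and set $M=S^6$ and $n=\lceil e^{S^2}\rceil$.

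**Step 1: an unstable linear equation.** Identify the $z$-plane with $\mathbb C$, and choose $\max(\theta_*,0)<\theta_1<\theta_0$. There is $\omega>0$ with $|p(i\omega)|<r+\theta_1\omega$. Hence there is $\mu\in\mathbb C$ with
$$
|\mu|\le\theta_1,\qquad |p(i\omega)+i\omega\mu|<r .
$$
The convolution kernel $K^z(t)=\mu h_\circ(t)e^{i\omega t}$ has strength $|\mu|$. Fix $\nu>0$ so small that, with $\Lambda=\nu+i\omega$, the number
$$
D=p(\Lambda)+\Lambda\mu\int_0^\infty h_\circ(t)e^{-\nu t}\,dt
$$
has modulus $r_0<r$. Choose $z_*$ with $|z_*|=1$ and $Dz_*+r_0\overline{z_*}=0$. Then $z_*e^{\Lambda t}$ solves
$$
\ddot z+\gamma\dot z+\kappa z+r_0e^{2i\omega t}\bar z+\int_{-\infty}^tK^z(t-s)\dot z_s\,ds=0 .
$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,2]$ and equals one on $[3,\infty)$. Define the symmetric real matrix $H(t)$ by $H(t)z=\kappa z+r_0\phi(t)e^{2i\omega t}\bar z$, and consider
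$$
\ddot z+\gamma\dot z+H(t)z+K^z*\dot z=F . \tag{4.1}
$$
The function $\phi(t)z_*e^{\Lambda t}$ solves (4.1) with zero initial data and a force that is bounded on $[0,\infty)$.

Equation (4.1) is a Volterra integro-differential equation for $\dot z$ with the bounded continuous kernel $\Gamma(t,s)=H(t)+K^z(t-s)$. Its resolvent [8] satisfies $\Phi(t,t)=I$ and
$$
\partial_t\Phi=-\gamma\Phi-\int_s^t\Gamma(t,s')\Phi(s',s)\,ds',\qquad
\partial_s\Phi=\gamma\Phi+\int_s^t\Phi(t,s')\Gamma(s',s)\,ds', \tag{4.2}
$$
and the solution is given by
$$
\dot z_t=\Phi(t,0)\dot z_0+\int_0^t\Phi(t,s)\big(F_s-H(s)z_0\big)\,ds . \tag{4.3}
$$
Let $\ell=\max_{0\le s\le t\le S}\|\Phi(t,s)\|$. The growing solution and Grönwall's inequality give
$$
e^{\nu S/2}\le\ell\le e^{CS}.
$$
By (4.2), $\Phi$ is $CS\ell$-Lipschitz on this triangle. Near a maximum point we can therefore find intervals $I_0,I_1\subset[0,S]$ of length $S^{-2}$, with $I_0$ to the left of $I_1$, and unit vectors $e_0,e_1$ such that
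$$
e_1\cdot\Phi(t,s)e_0\ge\ell/2\qquad(t\in I_1,\ s\in I_0). \tag{4.4}
$$
Put $a_0=e_0\mathbf 1_{I_0}$ and $b=e_1\mathbf 1_{I_1}$. We normalize $b$ in Step 5.

**Step 2: the clock.** Let $\pi^0$ be the Gaussian Gibbs law for the potential $\kappa|X|^2/2$. Let $y^{\rm st}$ be the $y$-part of the corresponding stationary memoryless solution. Its coordinates have variance $v_0=1/(2\gamma\kappa)$.

Choose a nonzero step function $\chi$ on $[0,1]$ such that $\eta=\int_0^1\chi(s)\dot y^{\rm st}_s\,ds$ is uncorrelated with $(y^{\rm st}_1,\dot y^{\rm st}_1)$. This imposes only two linear conditions. The velocity has an almost everywhere positive spectral density, so we can normalize $\chi$ to make $\eta$ standard Gaussian. Then $\eta$ is independent of $(y^{\rm st}_t)_{t\ge1}$.

Set $Q(t)=S^{-2-\beta}(t-1)_+^2$ and
$$
K^y(t,s)=-(\ddot Q+\gamma\dot Q+\kappa Q)(t)\,\chi(s)\,\mathbf 1_{s\le1<t}\,I_n .
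$$
Let $K_0=\operatorname{diag}(K^y(t,s),K^z(t-s))$ for $t\le S$, and $K_0=0$ afterwards. Its $y$-part has norm at most $CS^{-\beta}(1+S)^{\beta/2}$, so $\vartheta_h(K_0)\le\theta_0$ for large $S$.

On $[0,S]$, the harmonic equation with kernel $K^y$ is solved by $y^0=y^{\rm st}+Q\eta$. Its coordinates are independent, with variance $v(t)=v_0+Q(t)^2$. Both $|y^0_t|^2/n-v(t)$ and its time derivative are averages of $n$ independent centered variables of bounded variance. Hence
$$
\mathbb E\sup_{t\le S}\big||y_t^0|^2/n-v(t)\big|\le CSn^{-1/2}. \tag{4.5}
$$

**Step 3: the potential.** Fix $\varepsilon>0$ with $r_0(1+3\varepsilon)<r$. Choose a smooth, radial, compactly supported $\psi:\mathbb R^2\to[0,1]$ that equals one on the unit disc and satisfies $|z||\nabla\psi|+|z|^2\|\nabla^2\psi\|\le\varepsilon$. A sufficiently slow cutoff in $\log|z|$ has these properties. With $R=S^3\ell$, define
$$
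W(t,z)=\frac{r_0}2\,\phi(t)\,\phi(S+3-t)\operatorname{Re}(e^{-2i\omega t}z^2)\,\psi(z/R).
$$
Then $\|\nabla_z^2W\|\le r_0(1+3\varepsilon)$ and $|\nabla_zW|\le CR$. For $t\le S$ and $|z|\le R$, we have $\kappa z+\nabla_zW=H(t)z$.

Let $\tau$ be the inverse of $v$ on $[1,\infty)$, extended by $\tau=1$ below $v_0$. Set
$$
G(y,z)=W\big(\tau(|y|^2/n),z\big),\qquad U=\frac\kappa2(|y|^2+|z|^2)+G .
$$
The function $G$ is smooth and even, and it vanishes unless
$$
v_0+S^{-4-2\beta}\le|y|^2/n\le v_0+1 . \tag{4.6}
$$
On this range, the first two derivatives of $\tau$ are at most $S^C$, and those of $|y|^2/n$ have norm at most $Cn^{-1/2}$. Therefore
$$
|\nabla_yG|+\|\nabla_y^2G\|+\|\nabla_y\nabla_zG\|\le e^{CS}n^{-1/2}\le n^{-1/3}. \tag{4.7}
$$
It follows that $\|\nabla^2G\|\le r$ for large $S$, so $U\in\mathcal P_{n+2}$.

We have $|G|\le e^{CS}$, while the set (4.6) has $\pi^0$-measure at most $\exp(-nS^{-C})$. Thus
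$$
\|d\pi/d\pi^0-1\|_{L^2(\pi^0)}\le S^{-30}. \tag{4.8}
$$
In particular, under $\pi$ we have $\|(z,\dot z)\|_6\le C$ and $\|\zeta\|_6\le C\sqrt n$.

In the setting of (ii), regard $-\nabla G$ as a force. Lemma 2.2(b), applied to the $z$-part and to the whole system, gives
$$
\|\dot z_t\|_6\le C(R+F^*),\qquad \|\zeta_t\|_6\le C(\sqrt n+F^*). \tag{4.9}
$$

**Step 4: comparison with the linear equation.** Let $(y,z)$ solve (1.1) with kernel $K_0$, no input and initial law $\pi$. Let $z^0$ solve (4.1) with the same white noise in place of $F$, and start $(y^0,z^0)$ from $\pi^0$. By (4.8), we may couple the initial states so that they agree outside an event of probability $S^{-30}$.

By (4.3), the Gaussian variable $\dot z_t^0$ satisfies $\|\dot z^0_t\|_{30}\le CS\ell$ for $t\le S$. Hence $\sup_{t\le S}|z^0_t|\le R$ outside an event of probability $CS^{-30}$.

When the initial states agree, (4.7) and Lemma 2.2(a) give $|y-y^0|\le Cn^{-1/3}$. Combining this with (4.5), outside an event of total probability $CS^{-30}$ we have
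$$
\sup_{t\le S}\big||y_t|^2/n-v(t)\big|\le n^{-1/4},
\qquad
\sup_{t\le S,\ z'}|\nabla_zG(y_t,z')-\nabla_zW(t,z')|\le e^{CS}n^{-1/4}.
$$
On the good event, $z^0$ solves the equation with potential $\kappa|z|^2/2+W(t,z)$, whose gradient is $L$-Lipschitz. Grönwall's inequality gives $\sup_{t\le S}|\dot z-\dot z^0|\le e^{CS}n^{-1/4}\le1$ there. On the complement we use Hölder's inequality and (4.9). Altogether,
$$
\|\dot z_t-\dot z_t^0\|_2\le1+CRS^{-10}=1+C\ell S^{-7}\qquad(t\le S). \tag{4.10}
$$

**Step 5: the gain.** Let $f$ be the response of $(M^2,K_0,a_0,b)$. By (4.3), (4.4) and Itô's isometry,
$$
\mathbb E\Big[\int b\cdot\dot z^0\,dt\int a_0\cdot dB\Big]=\int_{I_1}\int_{I_0}e_1\cdot\Phi(t,s)e_0\,ds\,dt\ge\tfrac12\ell S^{-4}.
$$
Lemma 4.2 and (4.10) give
$$
f'(0)\ge\tfrac12\ell S^{-4}-S^{-3}(1+C\ell S^{-7})\ge\tfrac14\ell S^{-4}.
$$
Set $b_0=b/f'(0)$. Then $\|b_0\|_{L^1}\le4S^2/\ell$ and $\|b_0\|_{L^2}\le4S^3/\ell\le M^{-P}$, which proves (i). Since $CR\|b_0\|_{L^1}\le CS^5\le M$, (4.9) proves (ii).

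**Step 6: mixing without memory.** Let $\Theta=S^3$. All $o(1)$ terms refer to $S\to\infty$. The harmonic flow decays exponentially and $|\nabla G|\le\sqrt n$, so from a deterministic state,
$$
\mathbb E|\zeta_t|\le Ce^{-ct}|\zeta_0|+C\sqrt n. \tag{4.11}
$$

Suppose that $|\zeta_0|\le n$. By (4.7), with probability $1-o(1)$ the process $y$ stays within distance one of $y^{\rm st}$ on $[\Theta/2,\Theta]$. The argument for (4.5) then shows that, with probability $1-o(1)$, it avoids (4.6) throughout this interval. On that event, $\zeta$ follows the harmonic equation there.

For $t\ge1$, the harmonic transition law from $\zeta$ is within total variation distance $Ce^{-ct}(|\zeta|+\sqrt n)$ of $\pi^0$. Indeed, these laws are Gaussians with exponentially contracting means and a common covariance that is bounded below. Consequently $d_{TV}(\mathsf P_\Theta(\zeta_0,\cdot),\pi^0)=o(1)$, uniformly over $|\zeta_0|\le n$.

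Consider the cost $\mathsf d(\zeta,\zeta')=\mathbf 1_{\zeta\ne\zeta'}(1+|\zeta|/n+|\zeta'|/n)$. By (4.11), a maximal coupling satisfies
$$
\mathbb E\,\mathsf d(\zeta_\Theta,\zeta'_\Theta)\le d_{TV}\big(\mathsf P_\Theta(\zeta,\cdot),\mathsf P_\Theta(\zeta',\cdot)\big)+o(1)\,\mathsf d(\zeta,\zeta').
$$
For distinct states, the first term is $o(1)$ if both have norm at most $n$, and it is at most $1\le\mathsf d/2$ otherwise. So the expected cost contracts by a factor $2/3$. Iterating with $\zeta'\sim\pi$ gives the bound $(2+|\zeta|/n)(2/3)^{\lfloor t/\Theta\rfloor}$, which implies (iii).

Finally, a damped harmonic oscillator released from rest at position $1$ loses energy, so its position at time one is $1-c_0$ with $c_0>0$. By (4.7), $\|y^1_1-y^1_0+c_0\sqrt n\|_6\le C$. This proves (iv). ∎

Properties (i), (ii) and Lemma 4.2 imply
$$
\|Y_0(u)\|_6\le M+M^{-4}|u|,\qquad |f_0(u)-u|\le2Mu^2\ \text{ for }|u|\le1. \tag{4.12}
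$$

**Corollary 4.4.** *For every $\beta>1$ and $\max(\theta_*,0)<\theta<\gamma$, no constant $C(\gamma,m,L,\theta,h_\beta)$ makes (3.1) valid.*

*Proof.* Take $P=\beta+5$ and start both solutions from $\zeta_*$. Let $\tilde K$ be the kernel of one copy of $\mathcal B_0$ beginning at time $1+M^2$. Obtain $K$ by adding the rank-one kernel that gives this copy the input $\Upsilon/(4M)$. Then $\|K-\tilde K\|_h\le CM^\beta n^{-1/2}$. Both strengths are at most $\theta$, and the right side of (3.1) is $O(M^{2\beta})$.

By (ii)–(iv), the two mean outputs equal $f_0(0)=0$ and $f_0(1/(4M))\ge1/(8M)$, up to errors $O(M^{-2})$. Since $\|b_0\|_{L^1}\le M^{-P}$, we get $\sup_t|\mathbb EV_t-\mathbb E\tilde V_t|\ge M^{\beta+4}/10$. This contradicts (3.1) for large $M$. ∎

## 5 A kernel whose truncations all fail

In Corollary 4.4 the dimension grows with the amplification. We now obtain unbounded amplification within one equation.

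**Theorem 5.1.** *Let $1<\beta<2$, $h=h_\beta$, $\sigma=I$ and $\max(\theta_*,0)<\theta<\gamma$. There exist $d<\infty$, a smooth even $U\in\mathcal P_d$, a kernel $K$ of strength at most $\theta$ and a state $\zeta_*$ with the following properties.*

*(a) The solution started from $\zeta_*$ has bounded second moments and $\limsup_{t\to\infty}|\mathbb EV_t|\ge1$. For every $t$, the laws of $(\zeta_s)_{s\ge t}$ for the initial states $\zeta_*$ and $-\zeta_*$ are at total variation distance at least $0.99$.*

*(b) Let $\tilde K$ be any kernel with $\vartheta_h(\tilde K)<\gamma$ and $\|\tilde K\|_{h_{\beta'}}<\infty$ for some $\beta'>2$. Then the solutions started from $\zeta_*$ satisfy*
$$
\limsup_{t\to\infty}\mathcal W_1(\operatorname{Law}\zeta_t,\operatorname{Law}\tilde\zeta_t)\ge1 .
$$

*(c) The truncations $K^{(T)}=K\mathbf 1_{t-s\le T}$ satisfy the hypotheses of (b), and $\|K-K^{(T)}\|_h\to0$ as $T\to\infty$.*

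Part (b) also covers every exponentially decaying approximation of strength below $\gamma$, including Prony series.

### 5.1 Layers and links

We use Proposition 4.3, with $P$ chosen after Lemma 5.2 and $M$ sufficiently large. Set $T_0=M^2$, $J_0=1$ and, for $k\ge0$,
$$
\delta_k=M^{-50-k},\quad J_{k+1}=\frac{J_k}{\delta_k},\quad g_k=J_{k+1}^{49},\quad N_k=\Big(\frac{g_k}{\delta_k}\Big)^2,\quad T_{k+1}=4N_kT_k .
$$

Suppose that the block $\mathcal B_k=(T_k,K_k,a_k,b_k)$ has been defined, with output $Y_k$ and response $f_k$. A *layer* $\mathcal L_k$ consists of $N_k$ successive time translates of $\mathcal B_k$. Each copy is preceded by a pause of length $T_k$, with no memory and no force. The copies receive a common input, and the output of the layer is the average of their outputs. Thus the input profile of the layer is the sum of the translates of $a_k$, and its output profile is the average of the translates of $b_k$.

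The copies act at disjoint times $t$, and the Schur-type norm is a supremum over $t$. Hence the kernel of $\mathcal L_k$ has the same norm as $K_k$.

Suppose that a layer with output profile $b$ is followed by one with input profile $a$. A *link of gain $\lambda$* between them is the kernel $-\lambda a(t)b(s)^\top$. It makes the input of the second layer equal to $\lambda$ times the output of the first. If the two layers together last at most $T\ge1$, its $h_{\beta'}$-norm is at most
$$
|\lambda|\,\|a\|_{L^\infty}\|b\|_{L^2}(2T)^{\beta'/2}. \tag{5.1}
$$

Provided that $f_k'(0)\ge1/2$, define $\mathcal B_{k+1}$ as two layers $\mathcal L_k$ joined by a link of gain
$$
\lambda_k=g_k/f_k'(0)\le2g_k .
$$
An input $u$ to $\mathcal B_{k+1}$ enters the first layer as $u/g_k$. The output of $\mathcal B_{k+1}$ is that of the second layer. The first layer and the link will approximately recover $u$, so that $\mathcal B_{k+1}$ reproduces the response of $\mathcal B_k$ from a force $g_k$ times smaller.

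All these kernels are split. The definitions give
$$
\|a_k\|_{L^\infty}\le1,\quad \|a_k\|_{L^2}\le J_k,\quad \|b_k\|_{L^1}=\|b_0\|_{L^1},\quad
\|a_k\|_{L^\infty}\|b_k\|_{L^2}\le E_k:=\frac{M^{-P}J_k}{N_0\cdots N_{k-1}} . \tag{5.2}
$$
The next lemma is the only place where the restriction $\beta<2$ is needed.

**Lemma 5.2.** *For every $\beta'\in(1,2)$ there is $P_0(\beta')$, independent of $M$ and $P$, such that*
$$
\Sigma(\beta'):=\sum_{k\ge0}E_k(2T_{k+1})^{\beta'/2}\le M^{P_0(\beta')-P}.
$$

*Proof.* We have $T_{k+1}=4^{k+1}M^2N_0\cdots N_k$, $N_k\le J_{k+1}^{100}$ and $2\cdot4^{k+1}M^2J_k\le J_{k+1}$. So the $k$th term is at most
$$
M^{-P}J_{k+1}^{101}(N_0\cdots N_{k-1})^{-(1-\beta'/2)}.
$$
Moreover $M^{k^2/2}\le J_k\le M^{50k^2}$, and hence $N_0\cdots N_{k-1}\ge J_1\cdots J_k\ge M^{k^3/6}$. Therefore
$$
\Sigma(\beta')\le M^{-P}\sum_{k\ge0}M^{5050(k+1)^2-(2-\beta')k^3/12}.
$$
The exponent in the sum is at most $P_0-1-k$ for a suitable $P_0(\beta')$. ∎

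We fix $P=\max(P_0(\beta)+5,100)$, so that $\Sigma(\beta)\le M^{-5}$. Since $\lambda_kN_k^{-1/2}\le2\delta_k\le1$, (5.1) bounds the new link in $\mathcal B_{k+1}$ by the $k$th term of $\Sigma$. Thus every block that has been defined satisfies
$$
\|K_k\|_{h_{\beta'}}\le\|K_0\|_{h_{\beta'}}+\Sigma(\beta'). \tag{5.3}
$$
In particular its strength is at most $\theta$, and Proposition 4.3(ii) gives
$$
\|Y_k(u)\|_6\le M+M^{-4}|u|\le M\langle u\rangle. \tag{5.4}
$$

The pauses make the copies almost independent. In the *ideal model* of a sequence of layers, the copies in a layer $\mathcal L_k$ with input $u$ have outputs that are conditionally independent given the past, each with the law of $Y_k(u)$.

**Lemma 5.3.** *Consider a finite or infinite sequence of linked layers whose first input is determined before the first layer begins. Suppose that Proposition 4.3(ii) applies, with force bound $F^*$. Then the joint law of the inputs and outputs is within total variation distance $(1+F^*)\sum\varepsilon_k$ of the ideal law. The sum runs over the layers, and a layer $\mathcal L_k$ contributes*
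$$
\varepsilon_k=6N_k\exp(-M^{k+1})\le J_{k+1}^{-40}.
$$

*Proof.* The output of a copy depends on the past only through its input and its initial state. Condition on the past at the start of the preceding pause, where the state is $\zeta$ and the input $u$ is already determined. By Proposition 4.3(iii), the conditional law of the output is within $3(1+|\zeta|/n)e^{-T_k/M}$ of $\operatorname{Law}Y_k(u)$.

Couple the real and ideal outputs successively, and sum the expected errors using Proposition 4.3(ii) and $T_k/M\ge M^{k+1}$. For large $M$, the bound on $\varepsilon_k$ holds for all $k$, because $\log J_{k+1}\le50(k+1)^2\log M$. ∎

### 5.2 The response is preserved at all scales

**Proposition 5.4.** *All the blocks $\mathcal B_k$ are well defined, and*
$$
|f_k(u)-f_0(u)|+|f_k'(u)-f_0'(u)|\le M^{-46}\langle u\rangle^6\qquad(u\in\mathbb R). \tag{5.5}
$$

*Proof.* Suppose that (5.5) holds up to level $k$. Then $f_k'(0)\ge1/2$, so $\mathcal B_{k+1}$ is defined and satisfies (5.4). Write $J=J_{k+1}$, $g=g_k$, $N=N_k$ and $\lambda=\lambda_k$. Lemma 4.2 gives
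$$
|f_k'(u)|\le J\langle u\rangle,\qquad |f_k''(u)|\le J^2\langle u\rangle,\qquad |f_{k+1}''(u)|\le J^3\langle u\rangle. \tag{5.6}
$$

In the ideal model of $\mathcal B_{k+1}$, the input of the second layer is
$$
A_u=\frac\lambda N\sum_{i=1}^NY_k^{(i)}(u/g),
$$
with independent summands. The variable $\xi_k=A_0$ is centered. The Marcinkiewicz–Zygmund inequality gives
$$
\|\xi_k\|_6\le C\lambda MN^{-1/2}\le M^2\delta_k. \tag{5.7}
$$

We first show that $A_u$ is close to $u+\xi_k$. By the choice of $\lambda$ and Taylor's theorem,
$$
|\mathbb EA_u-u|=|\lambda f_k(u/g)-u|\le J^2\langle u\rangle^3/g=J^{-47}\langle u\rangle^3 .
$$
Couple $Y_k^{(i)}(u/g)$ and $Y_k^{(i)}(0)$ maximally, independently over $i$. By Lemma 4.2, they differ with probability at most $J^{-48}|u|$. By Hölder's inequality and (5.4), their difference has $L^2$ norm at most $2MJ^{-16}\langle u\rangle^{4/3}$. The standard deviation of $A_u-A_0$ is at most $\lambda N^{-1/2}\le2\delta_k$ times this quantity. Hence
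$$
\|A_u-u-\xi_k\|_2\le2J^{-16}\langle u\rangle^3 .
$$
Together with the first bound in (5.6), this gives
$$
|\mathbb Ef_k(A_u)-\mathbb Ef_k(u+\xi_k)|\le6J^{-15}\langle u\rangle^6 .
$$

The ideal output has mean $\mathbb Ef_k(A_u)$ and $L^2$ norm at most $3M\langle u\rangle^3$. By Lemma 5.3, (5.4) and Cauchy–Schwarz,
$$
|f_{k+1}(u)-\mathbb Ef_k(A_u)|\le4M\langle u\rangle^3\big(2\varepsilon_k\langle u\rangle\big)^{1/2}\le J^{-15}\langle u\rangle^6 .
$$
So the remainder
$$
\Delta_k(u)=f_{k+1}(u)-\mathbb Ef_k(u+\xi_k)
$$
satisfies $|\Delta_k(u)|\le J^{-14}\langle u\rangle^6$. By (5.6), we also have $|\Delta_k''(u)|\le2J^3\langle u\rangle$. Taylor's theorem with step $J^{-8}$ then gives $|\Delta_k'(u)|\le CJ^{-5}\langle u\rangle^6$. In particular,
$$
|\Delta_k(u)|+|\Delta_k'(u)|\le\delta_k\langle u\rangle^6. \tag{5.8}
$$

The same estimates hold at every earlier level. Take the variables $\xi_j$ independent and put $\Xi_j=\xi_j+\dots+\xi_k$, with $\Xi_{k+1}=0$. Iterating the definition of $\Delta_j$ yields
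$$
f_{k+1}(u)=\mathbb Ef_0(u+\Xi_0)+\sum_{j=0}^k\mathbb E\Delta_j(u+\Xi_{j+1}).
$$
By (5.7), $\|\Xi_j\|_6\le2M^{-48}$. By Lemma 4.2, $|f_0'|+|f_0''|\le3M\langle u\rangle$. The last identity, its derivative and (5.8) now give
$$
|f_{k+1}-f_0|+|f_{k+1}'-f_0'|\le CM^{-47}\langle u\rangle+CM^{-50}\langle u\rangle^6,
$$
with $C$ independent of $k$. This closes the induction. ∎

### 5.3 Proof of Theorem 5.1

**Step 1: a stable signal.** By (4.12), the function $f_0(u)/\sqrt u$ tends to zero as $u\downarrow0$. It is at least $1/(4\sqrt M)$ at $u=1/(4M)$ and at most $2/M$ at $u=M^4$. Its maximum over $(0,M^4]$ is therefore attained at an interior point $u_*$. Since $f_0(u)\le2u$ for $0\le u\le1/(4M)$, we obtain
$$
\frac1{64M}\le u_*\le M^4,\qquad f_0(u_*)\ge\frac1{32M},\qquad \lambda_*:=\frac{u_*}{f_0(u_*)}\le M^3 .
$$
By definition $\lambda_*f_0(u_*)=u_*$, and maximality gives $\lambda_*f_0'(u_*)=1/2$.

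Let $\mathcal I=[u_*-M^{-10},u_*+M^{-10}]\subset(0,\infty)$. On $\mathcal I$ we have $\lambda_*|f_0''|\le4M^8$ and, by (5.5), $\lambda_*|f_k-f_0|\le64M^{-19}$. Consequently
$$
|\lambda_*f_k(u)-u_*|\le\tfrac34M^{-10}\qquad(u\in\mathcal I,\ k\ge0). \tag{5.9}
$$

**Step 2: the kernel.** Use no memory on $[0,1]$. From time one, place the layers $\mathcal L_0,\mathcal L_1,\mathcal L_2,\dots$ in succession, joined by links of gain $\lambda_*$. Add the rank-one kernel that gives $\mathcal L_0$ the input $u_0=u_*\Upsilon$. This defines a locally bounded kernel $K$.

By (5.1) and (5.2), the link into $\mathcal L_k$, $k\ge1$, has $h_{\beta'}$-norm at most $\lambda_*E_k(2T_{k+1})^{\beta'/2}$. Since $n^{-1/2}\le M^{-P}=E_0$, the kernel supplying $u_0$ has norm at most $CM^4E_0(2T_1)^{\beta'/2}$. With (5.3), this gives
$$
\|K\|_{h_{\beta'}}\le\|K_0\|_{h_{\beta'}}+CM^4\Sigma(\beta')<\infty\qquad(1<\beta'<2). \tag{5.10}
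$$
For $\beta'=\beta$ the last term is at most $C/M$. Hence $\vartheta_h(K)\le\theta$, and Lemma 2.2 bounds the second moments.

If the term supplying $u_0$ is regarded as a force, the remaining kernel is split and obeys the same norm bound. Proposition 4.3(ii) therefore applies, with $F^*\le\|u_0\|_6\le2M^4$.

**Step 3: the sign is never lost.** Start from $\zeta_*$, and let $u_k$ be the input of $\mathcal L_k$. By Proposition 4.3(iv), $\mathbb P(u_0\notin\mathcal I)\le M^{-100}$.

In the ideal model, given $u_k\in\mathcal I$, the variable $u_{k+1}$ has mean $\lambda_*f_k(u_k)$ and variance at most $4M^8/N_k$, by (5.4). By (5.9) and Chebyshev's inequality, it lies outside $\mathcal I$ with probability at most $64M^{28}/N_k$. Summing over $k$ and applying Lemma 5.3, we obtain for the actual solution
$$
\mathbb P(u_k\in\mathcal I\text{ for all }k)\ge1-M^{-50}. \tag{5.11}
$$
Since $U$ is even, the solution from $-\zeta_*$ has the reflected law. For large $k$, the variable $u_k$ is a linear functional of the path after time $t$. Its sign distinguishes the two initial states, which proves the total variation claim in (a).

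Proposition 4.3(ii) gives $\|u_{k+1}\|_2\le2M^4$. Together with (5.11), this implies $\mathbb Eu_{k+1}\ge u_*/2$. On the other hand,
$$
\mathbb Eu_{k+1}\le\lambda_*\|b_0\|_{L^1}\sup_t|\mathbb EV_t|,
$$
where the supremum is over the time interval of $\mathcal L_k$. For every $k$, that supremum is therefore at least
$$
\frac{f_0(u_*)}{2\|b_0\|_{L^1}}\ge\frac{M^{P-1}}{64}\ge1 .
$$
This completes the proof of (a).

**Step 4: the approximations.** Let $\tilde K$ be as in (b). Its solutions have bounded second moments by Lemma 2.2. Apply Lemma 3.2, with the weight $h_{\beta'}$, to the solutions from $\zeta_*$ and $-\zeta_*$. Their laws are reflections of each other, and their total variation distance tends to zero. Hence $\mathbb E\tilde V_t\to0$. Since $\mathcal W_1$ dominates the distance between the means, (b) follows from (a).

Truncation does not increase the strength, and $K^{(T)}$ has finite norm for every weight $h_{\beta'}$. Finally, for $\beta<\beta'<2$, (5.10) gives
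$$
\|K-K^{(T)}\|_h^2\le(1+T)^{\beta-\beta'}\|K\|_{h_{\beta'}}^2\longrightarrow0 .
$$
This proves (c). ∎

**Remark 5.5.** The kernels $K$ and $K^{(T')}$ generate the same solution on $[0,T']$. Hence, for each $T$, the truncations $K^{(T)}$ and $K^{(T')}$ produce laws at $\mathcal W_1$ distance at least $1/2$ at some time, once $T'$ is large enough. So, for this fixed potential, there is no time-uniform modulus of continuity even among kernels of finite range and strength at most $\theta$.

## 6 Conclusion

For non-translation-invariant kernels, the exact threshold for the dimension-free trajectory estimate is $\theta_*$. This enlarges the range (1.3), by a factor of order $\gamma^2$ at large friction, but the estimate cannot be extended to $\gamma\le\sqrt L-\sqrt m$. Between $\theta_*$ and $\gamma$, the weight decides whether a small kernel error controls the long-time law. It does for $\beta>2$, and it need not for $\beta<2$.

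The borderlines $\theta=\theta_*$ and $\beta=2$ remain open. It also remains open whether the discontinuity of Theorem 5.1 can occur for a translation-invariant kernel, or in low dimension.
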